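\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf Sharp Exponents for Exact Reachability of LTI Systems\\ with Two-Level Lattice Neural Network Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many convex polytopes are needed to represent the exact reachable set of a Linear Time-Invariant (LTI) system with a Two-Level Lattice (TLL) Neural Network (NN) controller. Let the system have $n\ge2$ states and $m$ inputs, and let each input have $N$ local linear functions. Ferlez and Shoukry showed that $O(N^{2n})$ polytopes suffice for one step, which gives $O(N^{2nT})$ for $T$ steps. We find the optimal exponent of $N$ for every $n$, $m$ and $T$. For one step it is $n+\min\{m,n\}$. For $T\ge2$ it is $n+mT$ if $m<n$, it is $2n-1+m(T-1)$ if $n\le m\le2n-2$, and it is $2n+(2n-2)(T-1)$ otherwise. The lower bounds apply to every representation of the reachable set as a union of convex sets. Finally, we give an algorithm that computes the polytopes. For one step, fixed $n$ and $m$, and $M$ selector sets, it runs in time $O(N^{n+\min\{m,n\}}\log N+MN^{n+1})$. The exponent of $N$ in the previous time bound was at least $2^{n+1}+2n+3$.
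\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to certify a Neural Network (NN) controller is to compute the states that the closed loop can reach. For a Linear Time-Invariant (LTI) system and a Rectified Linear Unit (ReLU) network, these states form a finite union of convex polytopes, and exact methods list the polytopes one by one \cite{Tran}. The length of the shortest such list therefore limits the efficiency of all of these methods.

Ferlez and Shoukry \cite{FS22} showed that the list has polynomial length for Two-Level Lattice (TLL) controllers. Suppose there are $n$ states and $m$ inputs, and each input is computed from $N$ local linear functions and $M$ selector sets. For fixed $n$, their main theorem \cite[Theorem 1]{FS22} represents the one-step reachable set by $O(m^nN^{2n})$ polytopes, and computes them in time
\begin{equation}\label{eq:old}
O\big((mN)^{2^{n+1}}\cdot m^{n+2}\cdot M\cdot N^{2n+3}\cdot \mathrm{LP}\big),
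\end{equation}
where $\mathrm{LP}$ is the cost of a linear program. Repeating this for $T$ steps gives the exponent $2nT$ for the number of polytopes. When $m=1$, a later bound of Zanotti \cite{Zan} on the number of affine regions lowers this exponent to $(n+1)T$.

In this paper, we show that for every $n\ge2$, $m\ge1$ and $T\ge1$ the optimal exponent is
\begin{equation}\label{eq:e}
e=e(n,m,T)\triangleq
\begin{cases}
n+mT, & m\le n-1,\\
\max\{2n,\;2n-1+m(T-1)\}, & n\le m\le 2n-2,\\
2n+(2n-2)(T-1), & m\ge 2n-1.
\end{cases}
\end{equation}
(For $n=1$ the reachable set is an interval.) With $C$ a constant that depends only on $n$, the results are as follows.
\begin{enumerate}[label={\itshape(\roman*)}]
\item The exact $T$-step reachable set is a union of at most $C^Tm^{(n-1)T+1}N^{e}$ convex sets. This holds for every compact convex initial set, and the sets are polytopes if the initial set is one (Theorem~\ref{thm:upper}).
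\item For every $\epsilon>0$ and all large $N$, some systems need at least $C^{-T}m^{(n-1)T+1}N^{(1-\epsilon)e}$ convex sets, however the sets are chosen (Theorem~\ref{thm:lower}). Thus the exponents of both $N$ and $m$ in \emph{(i)} are optimal.
\item For fixed $n$, $m$ and $T$, the polytopes can be computed in time $O(N^{e}\log N+MN^{n+1})$ if $T=1$ or $m<n$. In the other cases the first term grows by a factor of at most $N^2$ (Theorem~\ref{thm:alg}).
\end{enumerate}
For example, the experiments of \cite{FS22} use $n=2$ and $m=1$. There the optimal exponent is $T+2$, compared with $4T$ from \cite{FS22} and $3T$ from \cite{Zan}. The one-step time falls from $O(MN^{15}\cdot\mathrm{LP})$ to $O(N^3(M+\log N))$. In any dimension, an additional step of a single-input system adds just $1$ to the exponent.

\medskip
\noindent\textbf{Related work:}
The exponent $2n$ comes from the hyperplanes on which two local linear functions agree \cite{FS20,CGR}. The tool Fast BATLLNN \cite{FKS} avoids these hyperplanes for box-shaped output properties by comparing the local linear functions with a threshold. We use the same observation in Lemma~\ref{lem:sign}. The closest work is \cite{Zan}, which shows that a scalar function with $N$ affine components has $O(N^{n+1})$ convex pieces and can have $N^{n+1-o(1)}$. The case $m=T=1$ of our upper bound follows from that result, and Lemma~\ref{lem:itin} extends its argument. Bounds for compositions are given in \cite{MPCB,GEU}; the general upper bound in \cite{GEU} is a product over the composed maps.

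The lower bounds in \cite{Zan,MPCB,GEU} count regions in the \emph{domain} of a function. They do not bound the complexity of a reachable set, because the images of many regions may have a convex union. Our lower bound does borrow three ideas: repeated folding \cite{MPCB}, taking a minimum with a sawtooth in an extra coordinate \cite{Zan}, and the multi-scale grids with which Balogh, Regev, Smyth, Steiger and Szegedy \cite{BRSSS} built monotone paths of length $N^{2-o(1)}$ on $N$ lines. Our upper bound also uses a count of cells related to the zone theorem of \cite{APS}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and $I=[-1,1]$, and $\overline{c}$ is the closure of a set $c$. Distances are taken in the max-norm. The state dimension $n\ge2$ is fixed, and $N\ge2$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $n$, and $C$ may change from line to line.

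\subsection{Two-Level Lattice (TLL) Neural Networks}
We need only the function that a TLL NN computes. Its realization by ReLU layers is described in \cite{FS22}.

\begin{definition}[TLL NN]\label{def:tll}
A \textbf{TLL NN of size $(N,M)$} with $m$ outputs is a map $\mu=(\mu_1,\dots,\mu_m):\R^n\to\R^m$ of the form
\begin{equation}\label{eq:tll}
\mu_k(x)=\max_{j\in[M]}\ \min_{i\in s^k_j}\ \ell^k_i(x).
\end{equation}
For each $k$, the \textbf{local linear functions} $\ell^k_1,\dots,\ell^k_N$ are distinct affine functions, and the \textbf{selector sets} $s^k_j\subseteq[N]$ are nonempty.
\end{definition}

A smaller network can be padded to size $(N,M)$ with unused functions and repeated selector sets. A Continuous Piecewise-Affine (CPWA) function of \emph{one} variable with $\nu$ distinct affine components has a representation \eqref{eq:tll} of size $(\nu,\nu^2)$: one selector set suffices for each interval cut out by the crossing points of the components \cite{TM,Ov}.

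\subsection{Hyperplane Arrangements}\label{sub:arr}
A finite set of hyperplanes divides $\R^d$ into relatively open \emph{faces}. The full-dimensional faces are \emph{cells}, and their closures are \emph{closed cells}. For fixed $d\ge2$ and $h\ge2$ hyperplanes, we use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item There are at most $\sum_{j\le d}\binom hj\le(h+1)^d$ cells. (This holds for all $d,h\ge0$.)
\item The incidence graph of the faces, with a point in each face, can be built in time $O(h^d)$ \cite{EOS}.
\item After $O(h^d)$ preprocessing, a query point can be located in the arrangement in time $O(\log h)$ \cite{Ch}.
\end{enumerate}
Running times count exact arithmetic operations and comparisons at unit cost.

\section{Problem Formulation}\label{sec:problem}

We study the following set and the following measure of its complexity.

\begin{definition}[Closed-Loop Reachable Set]\label{def:reach}
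Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, let $\mu$ be a TLL NN of size $(N,M)$, and let $X_0\subset\R^n$ be nonempty, compact and convex. The \textbf{closed-loop map} is $\Psi(x)\triangleq Ax+B\mu(x)$, and the \textbf{$T$-step reachable set} is $X_T\triangleq\Psi^T(X_0)$.
\end{definition}

\begin{definition}[Convex Cover Number]
For a set $X$, let $\cov(X)$ be the least number of convex sets whose union is exactly $X$.
\end{definition}

The convex sets may overlap, and they need not be related to the affine regions of $\mu$. A linear map cannot increase $\cov$. Finally, we name the arrangement used in \cite{FS22,FS20}.

\begin{definition}[Walls]
The \textbf{walls} of $\mu$ are the nonempty sets $\{x:\ell^k_i(x)=\ell^k_{i'}(x)\}$ with $i\ne i'$. Their arrangement is denoted by $\cW$.
\end{definition}

There are fewer than $mN^2$ walls, and $\Psi$ is affine on each closed cell of $\cW$.

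\section{Exact Reachability for TLL NN Controllers}\label{sec:upper}

The first result bounds the number of convex sets needed for any horizon.

\begin{theorem}\label{thm:upper}
Let $A$, $B$, $\mu$ and $X_0$ be as in Definition~\ref{def:reach}, let $T\ge1$, and let $e$ be given by \eqref{eq:e}. Then $X_T$ is a union of at most
\[
C^T\cdot m^{(n-1)T+1}\cdot N^{e}
\]
compact convex sets. If $m\le2n-2$, then $O(T^nN^e)$ sets suffice. If $X_0$ is a polytope, then all of these sets are polytopes.
\end{theorem}

The proof combines two arguments. The first fixes the active local linear functions for all steps at once, so that the initial set is subdivided only once. The second removes duplicates: a cell of $\cW$ that is reached in its entirety needs to be listed only once.

\subsection{Itineraries}

\begin{lemma}\label{lem:sign}
Whether $\mu_k(x)=u$ depends only on the signs of the numbers $\ell^k_i(x)-u$, $i\in[N]$.
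\end{lemma}
\begin{proof}
By \eqref{eq:tll}, $\mu_k(x)\ge u$ if and only if $\{i:\ell^k_i(x)\ge u\}$ contains a selector set. The same holds with both inequalities strict.
\end{proof}

An \emph{itinerary of length $T$} is a choice of indices $\sigma(k,t)\in[N]$ for $k\in[m]$ and $0\le t<T$. There are $N^{mT}$ itineraries. Each one defines affine maps by
\[
\Phi_\sigma^0(x)=x,\qquad
\Phi_\sigma^{t+1}(x)=A\,\Phi_\sigma^t(x)+B\,\big(\ell^k_{\sigma(k,t)}(\Phi_\sigma^t(x))\big)_{k\in[m]}.
\]

\begin{lemma}\label{lem:itin}
Let $T\ge0$. For each itinerary $\sigma$ of length $T$ there are an arrangement $\cG_\sigma$ of at most $mNT$ hyperplanes and a union $V_\sigma$ of closed cells of $\cG_\sigma$ such that $\Psi^T=\Phi^T_\sigma$ on $V_\sigma$. Moreover, $\bigcup_\sigma V_\sigma=\R^n$.
\end{lemma}
\begin{proof}
Let $\cG_\sigma$ consist of the zero sets of those functions $(\ell^k_i-\ell^k_{\sigma(k,t)})\circ\Phi_\sigma^t$ that are not constant. Say that $x$ \emph{follows} $\sigma$ if $\mu_k(\Phi^t_\sigma(x))=\ell^k_{\sigma(k,t)}(\Phi^t_\sigma(x))$ for all $k$ and all $t<T$. In that case $\Psi^T(x)=\Phi^T_\sigma(x)$, by induction on $t$.

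By Lemma~\ref{lem:sign}, in each cell of $\cG_\sigma$ either all points follow $\sigma$ or none do. Let $V_\sigma$ be the union of the closures of the cells of the first kind. By continuity, $\Psi^T=\Phi^T_\sigma$ on $V_\sigma$. Every point follows some itinerary, so $\bigcup_\sigma V_\sigma$ contains all points outside finitely many hyperplanes. This union is closed, so it equals $\R^n$.
\end{proof}

\subsection{Removing Duplicate Cells}

The next lemma is a cell-counting version of the zone bound for convex surfaces \cite{APS}. We prove it in the form that we need.

\begin{lemma}\label{lem:zone}
Let $P\subset\R^n$ be compact and convex. In any arrangement of $h$ hyperplanes one can choose $O((h+1)^{n-1})$ \emph{exceptional} cells so that every point of $P$ lies in the closure of a cell that is exceptional or is contained in $P$.
\end{lemma}
\begin{proof}
If $\dim P<n$, the arrangement induces at most $(h+1)^{n-1}$ cells in the affine hull of $P$. For each of these that meets $P$, choose one cell of the arrangement whose closure contains it.

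If $\dim P=n$, then $P$ is covered by the closures of the cells that meet it. Call a cell exceptional if it meets both $P$ and its complement. To count these cells, fix in each of them one point of $P$ and one point outside $P$. A small perturbation of the hyperplanes preserves the sign vectors of these points, so it does not decrease the count. We may therefore assume general position.

For an exceptional cell $c$, let $x_c$ be the point of $P\cap\overline c$ of least Euclidean norm. Let $S$ be the set of hyperplanes through $x_c$, and let $E$ be their intersection ($E=\R^n$ if $S$ is empty).

Suppose $|S|<n$. Near $x_c$, the flat $E$ is contained in $\overline c$. Thus $x_c$ is a local minimizer of the norm on the convex set $P\cap E$, and hence the unique minimizer. So $S$ determines $x_c$, and $x_c$ lies in at most $2^{n-1}$ closed cells. This accounts for at most $2^{n-1}(h+1)^{n-1}$ cells.

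Suppose $|S|=n$. Then $\overline c$ has a vertex in $P$. Some edge of $\overline c$, possibly unbounded, has an endpoint in $P$ without being contained in $P$. Otherwise all edges of $\overline c$ would lie in $P$, because the edge graph is connected, and $\overline c$ would be a polytope contained in $P$. Each of the $\binom h{n-1}$ lines of the arrangement meets $P$ in an interval, so it carries at most two such edges. Each edge lies in $2^{n-1}$ closed cells. This accounts for at most $2^n\binom h{n-1}$ cells.
\end{proof}

\begin{lemma}\label{lem:prune}
Let $P\subset\R^n$ be compact and convex, and let $\Phi:\R^n\to\R^n$ be affine, possibly singular. Let $V$ be a union of closed cells of an arrangement $\cG$ of $g\ge0$ hyperplanes. Then $\Phi(P\cap V)$ is the union of some closed cells of $\cW$ and
\[
O\big((g+1)(mN^2+g)^{n-1}\big)
\]
further sets. Each further set has the form $\Phi(P\cap\overline c)$ for a polyhedron $\overline c$, and lies in a closed cell of $\cW$.
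\end{lemma}
\begin{proof}
Let $\cW'$ consist of those preimages of walls under $\Phi$ that are hyperplanes. Consider the arrangement $\cW'\cup\cG$. On each of its cells $c$, every function $(\ell^k_i-\ell^k_{i'})\circ\Phi$ has constant sign, possibly zero. Hence $\Phi(\overline c)$ lies in a closed cell of $\cW$. Among the cells contained in $V$, keep
\begin{enumerate}[label=(\alph*)]
\item those with a facet on a hyperplane of $\cG$;
\item those that are exceptional for $P$ in Lemma~\ref{lem:zone};
\item all others that are contained in $P$.
\end{enumerate}
The closures of these cells cover $P\cap V$. Indeed, let $x\in P\cap\overline{c_0}$, where $c_0\subseteq V$ is a cell of $\cG$. If $x$ is on the boundary of $c_0$, then it lies in the closure of a cell of type (a) inside $c_0$. If $x\in c_0$, then the cell that Lemma~\ref{lem:zone} provides for $x$ lies inside $c_0$, and it is kept.

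By (F1), each hyperplane of $\cG$ carries at most $(mN^2+g)^{n-1}$ facets, and each facet borders two cells. With Lemma~\ref{lem:zone}, this gives the stated bound for the cells of types (a) and (b). These supply the further sets.

A cell $c$ of type (c) has all of its facets on $\cW'$, so it is a cell of $\cW'$. It is also bounded. Therefore $\Phi$ is invertible, since every cell of $\cW'$ is invariant under translation along the kernel of the linear part of $\Phi$. It follows that $\Phi(P\cap\overline c)=\Phi(\overline c)$ is a closed cell of $\cW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Case 1: $m\le n-1$.} By Lemma~\ref{lem:itin}, $X_T$ is the union of the sets $\Phi^T_\sigma(X_0\cap\overline c)$, where $c\subseteq V_\sigma$ is a cell of $\cG_\sigma$. Their number is at most $N^{mT}(mNT+1)^n=O(T^nN^{n+mT})$.

\emph{Case 2: $n\le m\le 2n-2$.} By Lemma~\ref{lem:itin},
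\[
X_{T-1}=\bigcup_\sigma\Phi^{T-1}_\sigma(X_0\cap V_\sigma),
\]
where $\sigma$ runs over the itineraries of length $T-1$. Apply Lemma~\ref{lem:prune} to each term, with $g\le mN(T-1)$, and list each closed cell of $\cW$ at most once. This writes $X_{T-1}$ as a union of
\[
O\big(N^{2n}+N^{m(T-1)}\cdot T^nN^{2n-1}\big)=O(T^nN^e)
\]
compact convex sets, and $\Psi$ is affine on each of them. Their images form $X_T$.

\emph{Case 3: $m\ge2n-1$.} Suppose that $X_t$ is a union of $R_t$ compact convex sets, where $R_0=1$. Apply Lemma~\ref{lem:prune} to each set, with $g=0$ and $V=\R^n$. List each closed cell of $\cW$ at most once, and apply $\Psi$. This gives
\[
R_{t+1}\le(mN^2)^n+C\,(mN^2)^{n-1}R_t .
\]
Hence $R_T\le(C+1)^T(mN^2)^{(n-1)T+1}$, and $2((n-1)T+1)=e$.

In all three cases the sets are obtained from $X_0$ and from bounded closed cells by intersecting with polyhedra and taking affine images. So they are polytopes if $X_0$ is.
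\end{proof}

\section{Lower Bounds for TLL NN Controllers}\label{sec:lower}

The second result shows that neither exponent in Theorem~\ref{thm:upper} can be lowered.

\begin{theorem}\label{thm:lower}
For every $n\ge2$ and $\epsilon\in(0,1)$ there is an $N_*$ with the following property. For all $N\ge N_*$, $m\ge1$ and $T\ge1$, there are matrices $A$ and $B$, a cube $X_0$ and a TLL NN of size $(N,N^2)$ such that
\[
\cov(X_T)\ \ge\ C^{-T}\cdot m^{(n-1)T+1}\cdot N^{(1-\epsilon)e}.
\]
\end{theorem}

We will make a planar projection of $X_T$ have many local maxima along its upper boundary.

\begin{definition}[Peak]
A point $z$ is a \textbf{peak} of $\pi:\R\to\R\cup\{-\infty\}$ if $\pi(z)$ is finite and there are $\kappa,\delta>0$ such that $\pi(z')\le\pi(z)-\kappa|z'-z|$ whenever $|z'-z|\le\delta$.
\end{definition}

\subsection{A Scalar Function with Many Peaks}

A CPWA function of one variable with $\nu$ affine components can have $\nu^{2-o(1)}$ pieces \cite{BRSSS}, but it has at most $\nu$ isolated zeros. To fold the state space repeatedly, we need many peaks \emph{at the same height}. We obtain them from sums of two or three copies of one function. The construction uses a multi-scale grid, as in \cite{BRSSS}, and properties (b) and (c) are what we need beyond that paper.

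\begin{lemma}\label{lem:F}
Let $\zeta\in(0,\frac12)$. For every sufficiently large $\nu$ there are a CPWA function $F:\R\to\R$ with at most $\nu$ affine components, a finite set $U\subset(-1,1)$ containing $0$, and a set $W\subseteq U\times U$ such that:
\begin{enumerate}[label=(\alph*)]
\item every point of $U$ is a peak of $F$;
\item $F(u)+F(-u)\le0$, with equality exactly when $u\in U$, and $|U|\ge\nu^{2(1-\zeta)}$;
\item $F(u)+F(s)+F(-u-s)\le0$, with equality exactly when $(u,s)\in W$, and $|W|\ge\nu^{4(1-\zeta)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Fix an integer $k\ge2$ and a real number $Q\ge1$, and put $K=k^2-k$. For $1\le r\le K+1$ let
\[
\theta_r=\frac{2k}{(k+r-1)(k+r)},\qquad q_r=\lceil Q^{\theta_r}\rceil .
\]
Both sequences are non-increasing, and $\sum_{i\le r}\theta_i=2-2k/(k+r)$. Consequently,
\begin{equation}\label{eq:theta}
\theta_1<\frac2k,\qquad \sum_{i\le K}\theta_i=2-\frac2k,\qquad r\theta_{r+1}+\sum_{i\le r}\theta_i\le2\quad(r\le K).
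\end{equation}
Let $D=\{d\in\mathbb Z^K:|d_i|\le q_i\text{ for all }i\}$ and $\tau=1/(30q_1)$. For $d\in\mathbb Z^K$ and $r\in[K]$ set
\[
a_r(d)=\sum_{i\le r}d_i\tau^i,\qquad b_r(d)=\sum_{i\le r}d_i(-\tau)^i,\qquad
c_r=10q_{r+1},\qquad \lambda_r=\frac{1+c_r\tau}{1-c_r\tau}.
\]
Since $c_r\tau\le\frac13$, we have $1+20q_{r+1}\tau\le\lambda_r\le2$. Let $\eta_r=6q_{r+1}\tau^{r+1}$ for $r<K$, and let $\eta_K=0$. Define
\begin{equation}\label{eq:F}
\psi_d(u)=\min_{r\in[K]}\Big(b_r(d)+\eta_r-\lambda_r|u-a_r(d)|\Big),\qquad F=\max_{d\in D}\psi_d,\qquad U=a_K(D).
\end{equation}
For $d\in D$ and $0\le r<K$, the tail $\sum_{i>r}|d_i|\tau^i$ is at most $2q_{r+1}\tau^{r+1}\le\tau^r/15$. Hence $U\subset(-1,1)$, and $a_K$ is injective on $D$. For $r\ge1$ the tail is also at most $\eta_r/3$. So at $u=a_K(d)$ every term of the minimum in \eqref{eq:F} is at least $b_K(d)$, and
\begin{equation}\label{eq:apex}
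\psi_d(a_K(d))=b_K(d).
\end{equation}

\emph{The inequalities.} Let $u+u'+u''=0$ and $d,d',d''\in D$. Put $\bar d=d+d'+d''$ and $\Sigma=\psi_d(u)+\psi_{d'}(u')+\psi_{d''}(u'')$. If $\bar d\ne0$, let $r$ be its first nonzero index. The $r$th terms in \eqref{eq:F} and the triangle inequality give
\begin{equation}\label{eq:strict}
\Sigma\ \le\ b_r(\bar d)+3\eta_r-\lambda_r|a_r(\bar d)|\ \le\ 3\eta_r-(\lambda_r-1)|\bar d_r|\tau^r\ \le\ -2q_{r+1}\tau^{r+1}<0 .
\end{equation}
If $\bar d=0$, the $K$th terms give
\[
\Sigma\le-|u-a_K(d)|-|u'-a_K(d')|-|u''-a_K(d'')| .
\]
Together with \eqref{eq:apex}, this shows that $F(u)+F(u')+F(u'')\le0$. Equality holds exactly at the triples $(a_K(d),a_K(d'),a_K(d''))$ with $d,d',d''\in D$ and $d+d'+d''=0$. Let $W$ consist of the first two entries of these triples. Any $d,d'$ with $0\le d_i\le q_i$ and $-q_i\le d'_i\le0$ give such a triple, so
\begin{equation}\label{eq:UW}
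|U|\ge\prod_{i\le K}q_i\ge Q^{2-2/k},\qquad |W|\ge\prod_{i\le K}q_i^2\ge Q^{4-4/k}.
\end{equation}
The zero triple gives $F(0)=0$. Taking $u''=0$ now gives the inequality in (b) and its equality case.

For (a), let $u=a_K(d)$ and $d'\in D\setminus\{d\}$. Apply \eqref{eq:strict} to $(d',-d,0)$ at $(u,-u,0)$. By \eqref{eq:apex}, this gives $\psi_{d'}(u)<b_K(d)=\psi_d(u)$. Thus $F=\psi_d$ near $u$, and the $K$th term of $\psi_d$ shows that $u$ is a peak.

\emph{The number of components.} Each affine component of $F$ is determined by a level $r$, a sign, and the value of $b_r(d)\pm\lambda_ra_r(d)$. Let $S_0$ and $S_1$ be the sums of $d_i\tau^i$ over the even and the odd $i\le r$, respectively. Then
\[
(1-c_r\tau)(b_r+\lambda_ra_r)=2(S_0+c_r\tau S_1),\qquad
(1-c_r\tau)(b_r-\lambda_ra_r)=-2(S_1+c_r\tau S_0).
\]
In either expression, collecting powers of $\tau$ groups the indices $1,\dots,r$ into disjoint pairs $(i-1,i)$ and at most two single indices. A pair enters only through the integer $d_i+c_rd_{i-1}$, which takes at most $23q_{r+1}q_{i-1}$ values. A single index contributes at most $3q_1$ values. There are at most $r/2$ pairs, and monotonicity gives
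\[
\sum_{\text{pairs }(i-1,i)}\theta_{i-1}\le\frac12\sum_{i\le r}\theta_i+\frac12\theta_1 .
\]
Since $q_i\le2Q^{\theta_i}$, the number of values is at most a constant depending on $k$ times $Q$ to the power
\[
\frac12\Big(r\theta_{r+1}+\sum_{i\le r}\theta_i\Big)+\frac52\theta_1\ \le\ 1+\frac5k,
\]
where we used \eqref{eq:theta}. So $F$ has at most $C_kQ^{1+5/k}$ components, for a constant $C_k$ depending only on $k$.

Finally, choose $k$ with $(1-1/k)/(1+5/k)>1-\zeta$, and define $Q$ by $C_kQ^{1+5/k}=\nu$. For large $\nu$, \eqref{eq:UW} gives the stated sizes of $U$ and $W$.
\end{proof}

\subsection{Multiplying and Counting Peaks}

The peaks of several coordinates can all be made visible in a single planar projection.

\begin{lemma}\label{lem:profile}
Let $F:\R\to\R$ be Lipschitz, let $U\subset(-1,1)$ be a finite set of peaks of $F$, and let $p\ge1$. There are $\alpha,\beta\in(0,\infty)^p$ such that the numbers $\alpha\cdot u$, $u\in U^p$, are distinct peaks of
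\[
\pi_p(z)\triangleq\max\Big\{\sum_{i\le p}\beta_iF(y_i): y\in I^p,\ \alpha\cdot y=z\Big\}\qquad(\max\emptyset=-\infty),
\]
and $\pi_p(\alpha\cdot u)=\sum_i\beta_iF(u_i)$. This remains true if $\alpha$ is multiplied by a positive number.
\end{lemma}
\begin{proof}
For $p=1$ take $\alpha_1=\beta_1=1$. Suppose that the claim holds for $p$, and let $\kappa,\delta$ work for all the peaks $z_u=\alpha\cdot u$. Choose $\alpha'\in(0,\delta/2]$ so small that the intervals $z_u+\alpha'I$ are disjoint. Choose $\beta'>0$ so that $\beta'F$ is $\kappa\alpha'$-Lipschitz. For $s,s_0\in I$,
\[
\pi_p(z_u+\alpha's_0-\alpha's)+\beta'F(s)\le\pi_p(z_u)-\kappa\alpha'|s-s_0|+\beta'F(s)\le\pi_p(z_u)+\beta'F(s_0),
\]
with equality at $s=s_0$. Append $\alpha'$ to $\alpha$ and $\beta'$ to $\beta$. Then $\pi_{p+1}(z_u+\alpha's_0)=\pi_p(z_u)+\beta'F(s_0)$ for all $s_0\in I$, which proves the claim for $p+1$. Scaling $\alpha$ only scales the argument of $\pi_p$.
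\end{proof}

The next lemma is the usual argument with mutually invisible points, in a form that allows a passage to the limit.

\begin{lemma}\label{lem:hidden}
Let $\pi$ have distinct peaks $z_1,\dots,z_R$, and let $Y_\Lambda\subset\R^2$ for $\Lambda=2,3,\dots$. Suppose that:
\begin{enumerate}[label=(\alph*)]
\item for each $i$, the distance from $(z_i,\pi(z_i))$ to $Y_\Lambda$ tends to $0$;
\item for all $z,v\in\R$, if $Y_\Lambda$ meets $\{z\}\times[v,\infty)$ for infinitely many $\Lambda$, then $v\le\pi(z)$.
\end{enumerate}
Then $\cov(Y_\Lambda)\ge R$ for all large $\Lambda$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ and real numbers $v_i$ so that the intervals $[z_i-\delta,z_i+\delta]$ are disjoint and $\pi(z_i\pm\delta)<v_i<\pi(z_i)$. Let $\Lambda$ be large. By (a), $Y_\Lambda$ has a point $P_i$ in $(z_i-\delta,z_i+\delta)\times(v_i,\infty)$. By (b), it misses both rays $\{z_i\pm\delta\}\times[v_i,\infty)$. If $i\ne j$ and $v_i\le v_j$, the segment from $P_i$ to $P_j$ crosses one of these two rays. So no convex subset of $Y_\Lambda$ contains two of the points $P_i$.
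\end{proof}

\subsection{The Closed-Loop Construction}

In the system below, the first $T-1$ steps fold a group of coordinates $y$ many times. Another coordinate $z$ records which folds were used, and its size tells the controller what time it is. The last step attaches a copy of the graph of $\pi_p$ to each record.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $F$, $U$ and $W$ from Lemma~\ref{lem:F}, with $\zeta=\epsilon/2$ and $\nu=\lfloor N/(5n+15)\rfloor$. For large $N$ we have $\nu^{1-\zeta}\ge N^{1-\epsilon}$. Steps 1--4 treat $m\le2n-1$. In this range $m^{(n-1)T+1}\le C^T$, so it suffices to prove $\cov(X_T)\ge\nu^{(1-\zeta)e}$. Unused inputs are given zero columns in $B$.

\medskip
\emph{Step 1: $T=1$ and $m\ge n$.} Apply Lemma~\ref{lem:profile} with $p=n$. Let $X_0=I^n$ and $\mu_i(x)=F(x_i)$ for $i\le n$, and choose $A$ and $B$ so that
\[
\Psi(x)=\Big(\alpha\cdot x,\ \sum_{i\le n}\beta_iF(x_i),\ 0,\dots,0\Big).
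\]
Lemma~\ref{lem:hidden}, with every $Y_\Lambda$ equal to the planar set $X_1$, gives $\cov(X_1)\ge|U|^n\ge\nu^{(1-\zeta)2n}$. In Steps 2--4 we may thus assume that $T\ge2$ or $m\le n-1$.

\medskip
\emph{Step 2: the linear part and the limiting profile.} Let $p=\min\{m,n-1\}$. Write the state as $x=(y,w,z)\in\R^p\times\R^{n-1-p}\times\R$, and let $X_0=I^{n-1}\times[2,4]$. Choose $m_1,\dots,m_p\in\{1,2\}$ with sum $\min\{m,2n-2\}$, and assign $m_i$ inputs to the coordinate $y_i$. If $m=2n-1$, assign the remaining input to $y_1$ as well.

Let $U_1\subseteq U$ have $\nu$ elements and contain $0$, and let $U_2=U$. Put
\[
G_1(u)=-\dist(u,U_1),\qquad G_2(u)=F(u)+F(-u),\qquad G_0(u,s)=F(u)+F(s)+F(-u-s).
\]
These functions are nonpositive, and their zero sets are $U_1$, $U_2$ and $W$.

Take $\alpha$, $\beta$ and $\pi_p$ from Lemma~\ref{lem:profile}. Choose $\gamma\in\R^{n-1-p}$ so that the numbers $\gamma\cdot w$, $w\in U_1^{n-1-p}$, differ pairwise by more than $2\|\alpha\|_1$. Scale $\alpha$ and $\gamma$ together so that $\|\alpha\|_1+\|\gamma\|_1\le1$. With $\rho\ge6$ still to be chosen, the LTI system is
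\begin{equation}\label{eq:system}
y_i^+=-\!\!\sum_{k\text{ assigned to }y_i}\!\!\mu_k(x),\qquad w^+=0,\qquad z^+=\rho z+\alpha\cdot y+\gamma\cdot w .
\end{equation}
We write $x_t=(y_t,w_t,z_t)$ for a trajectory, and $y_{t,i}$ for the coordinates of $y_t$. If $x_0\in X_0$ and the max-norm of $(y,w)$ is at most $2$ at all times before $t$, then $|z_t-\rho^tz_0|\le2\rho^t/(\rho-1)\le\rho^t$. In that case
\begin{equation}\label{eq:clock}
z_t\in[\rho^t,5\rho^t].
\end{equation}

A \emph{label} is a tuple $\xi=(s,w,u_0,\dots,u_{T-2})$ with $w\in U_1^{n-1-p}$ and $u_t\in\prod_iU_{m_i}$. We also require $s\in U_1$ if $m\le2n-2$, and $(u_{0,1},s)\in W$ if $m=2n-1$. The \emph{offset} of $\xi$ is
\[
o(\xi)=\rho^T(3+s)+\rho^{T-1}\gamma\cdot w+\sum_{t=0}^{T-2}\rho^{T-1-t}\alpha\cdot u_t .
\]
The map $(u,w)\mapsto\alpha\cdot u+\gamma\cdot w$ is injective on $U^p\times U_1^{n-1-p}$. So the offsets of two distinct labels differ by a nonconstant polynomial in $\rho$, unless $T=1$ and the labels differ only in $w$. In that case the difference exceeds $2\|\alpha\|_1$ by the choice of $\gamma$. Fix $\rho\ge6$ so large that all offsets differ pairwise by more than $2\|\alpha\|_1$, and define
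\[
\pi(z)=\max_\xi\ \pi_p(z-o(\xi)).
\]
Since $\pi_p=-\infty$ outside $[-\|\alpha\|_1,\|\alpha\|_1]$, these translates do not interfere. Thus $\pi$ has distinct peaks $o(\xi)+\alpha\cdot u$, with values $\sum_i\beta_iF(u_i)$, for all labels $\xi$ and all $u\in U^p$. There are at least $\nu^{(1-\zeta)e}$ of them, because
\begin{align*}
1+(n-1-p)+m(T-1)+2p&=e&&\text{if }m\le2n-2,\\
4+2(n-2)+(2n-2)(T-2)+2(n-1)&=e&&\text{if }m=2n-1.
\end{align*}

\medskip
\emph{Step 3: the controller.} Call a time $t\in\{0,\dots,T-1\}$ \emph{last} if $t=T-1$, \emph{first} if $t=0<T-1$, and \emph{middle} otherwise. Let $j$ range over those of these three phases that occur, and put
\[
J_{\rm first}=[1,5],\qquad J_{\rm middle}=[\rho,5\rho^{T-2}],\qquad J_{\rm last}=[\rho^{T-1},5\rho^{T-1}].
\]
The intervals of the phases that occur are at least $1$ apart. For an integer $\Lambda\ge2$, we wish to impose the laws
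\begin{equation}\label{eq:laws}
y_i^+=
\begin{cases}
\beta_iF(y_i)&\text{in the last phase},\\
1+\Lambda G_0(y_1,z-3)&\text{in the first phase, if $i=1$ and $m=2n-1$},\\
1+\Lambda G_{m_i}(y_i)&\text{otherwise}.
\end{cases}
\end{equation}
Each right-hand side is a sum of terms $\varphi_k^j(x)$, one for each input $k$ assigned to $y_i$, where some terms may be zero. Each term is a CPWA function of one affine form in $x$, with at most $2\nu$ components.

Let $S=U_1$ if $m\le2n-2$, and $S=I$ otherwise. Define the compact set
\[
Z=I^p\times U_1^{n-1-p}\times\big((3+S)\cup[\rho,5\rho^{T-1}]\big),
\]
where the last interval is empty if $T=1$. Let $H\ge0$ bound all $|\varphi^j_k|$ within distance $1$ of $Z$, and put $L=\Lambda(H+\Lambda)\ge2H$. The controller is
\begin{equation}\label{eq:controller}
\mu_k(x)=\max\Big\{L\dist(x,Z)-H,\ \ \max_j\min\big\{-\varphi^j_k(x),\ H-L\dist(z,J_j)\big\}\Big\}.
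\end{equation}

We check its size. Since $Z$ is a product, $\dist(x,Z)$ is a maximum of $n$ functions of one variable, each with at most $2\nu+3$ components. The function $H-L\dist(z,J_j)$ is a minimum of three affine functions, which can be added to every selector set of $-\varphi^j_k$. Hence $\mu_k$ needs at most $(n+3)(2\nu+3)\le N$ local linear functions and at most $(n+3)(2\nu+3)^2\le N^2$ selector sets.

The controller has two properties.
\begin{enumerate}[label=(P\arabic*)]
\item If $\dist(x,Z)\ge1/\Lambda$, then $y_i^+\le-\Lambda$ for every $i$.
\item If $\dist(x,Z)\le1$ and $z\in J_j$, then $y_i^+$ is at most the right-hand side of \eqref{eq:laws} for phase $j$. Equality holds if also $x\in Z$.
\end{enumerate}
For (P1), the first term of \eqref{eq:controller} is at least $\Lambda$. For (P2), the term of phase $j$ equals $-\varphi^j_k(x)\ge-H$. The terms of the other phases are at most $H-L\le-H$, and the first term equals $-H$ on $Z$.

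\medskip
\emph{Step 4: the limit.} Let $Y_\Lambda$ be the image of $X_T$ under the linear map $x\mapsto(z,\sum_iy_i)$. We verify the two hypotheses of Lemma~\ref{lem:hidden} for the peaks found in Step 2.

For (a), fix a label $\xi$ and a point $u\in U^p$. Let $\delta>0$ be smaller than all gaps in $U$ and than the distance from $U$ to $\{-1,1\}$. Set $z_0=3+s$, $w_0=w$ and $y_{T-1}=u$. For $t\le T-2$, the right-hand side of \eqref{eq:laws} equals $1$ at $y_i=u_{t,i}$. For large $\Lambda$ it is less than $-1$ at $y_i=u_{t,i}+\delta$. Working backwards in $t$, the intermediate value theorem gives $y_{t,i}\in[u_{t,i},u_{t,i}+\delta]\subset I$ at which it equals $y_{t+1,i}$.

By \eqref{eq:clock}, (P2) and induction, the closed-loop trajectory from $(y_0,w_0,z_0)\in X_0$ lies in $Z$ for $t\le T-1$ and has exactly these values $y_t$. Therefore $\sum_iy_{T,i}=\sum_i\beta_iF(u_i)$, and $z_T$ is within $\rho^T\delta$ of $o(\xi)+\alpha\cdot u$. Since $\delta$ can be arbitrarily small, (a) holds.

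For (b), suppose that for infinitely many $\Lambda$ some trajectory from $X_0$ has $z_T=z$ and $\sum_iy_{T,i}\ge v$. If $\dist(x_t,Z)\ge1/\Lambda$ for some $t<T$, then (P1) gives $\dist(x_{t+1},Z)\ge\Lambda-1\ge1/\Lambda$. Repeating this yields $\sum_iy_{T,i}\le-\Lambda$, which is impossible for large $\Lambda$. Thus $\dist(x_t,Z)<1/\Lambda$ for all $t<T$. By \eqref{eq:clock}, (P2) then applies at each time $t<T$, with the phase of $t$.

Pass to a subsequence along which $x_t\to\bar x_t\in Z$ for all $t<T$. For $t\le T-2$ we have $y_{t+1,i}\ge-2$. So by (P2), the value of $G_0$ or $G_{m_i}$ that appears in \eqref{eq:laws} at time $t$ lies in $[-3/\Lambda,0]$, and it vanishes in the limit. Together with $\bar x_0\in Z\cap X_0$, this shows that $\xi=(\bar z_0-3,\bar w_0,\bar y_0,\dots,\bar y_{T-2})$ is a label. By \eqref{eq:system}, $z=o(\xi)+\alpha\cdot\bar y_{T-1}$, where $\bar y_{T-1}\in I^p$. Applying (P2) at the last step gives
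\[
v\le\sum_i\beta_iF(\bar y_{T-1,i})\le\pi_p(z-o(\xi))\le\pi(z).
\]
This proves (b). Hence $\cov(X_T)\ge\cov(Y_\Lambda)\ge\nu^{(1-\zeta)e}$ for large $\Lambda$.

\medskip
\emph{Step 5: $m\ge2n$.} Let $R=\lfloor m/(2n)\rfloor\ge m/(4n)$. By \eqref{eq:F}, $F(u)\to-\infty$ as $|u|\to\infty$. So the function
\[
\chi(u)=\max\{F(u)+F(-u)+1,\,0\}=\max\{F(u)+1,\,-F(-u)\}+F(-u)
\]
has compact support. It is a sum of two CPWA functions with at most $2\nu$ components each. Choose distinct $\omega_1,\dots,\omega_R\in(-1,1)$, and choose $\Omega$ so large that the functions $\chi(\Omega(u-\omega_l))$ have disjoint supports in $(-1,1)$. Then
\[
G(u)=-1+\sum_{l\le R}\chi(\Omega(u-\omega_l))
\]
is nonpositive and Lipschitz, and it is a sum of $2R$ terms of the kind allowed in Step 3. Its zero set $U^*\subset(-1,1)$ consists of $R|U|$ peaks.

Now repeat Step 1 (if $T=1$) or the case $m=2n-1$ of Steps 2--4 (if $T\ge2$), with the following replacements. Use $G$ for both $F$ and $G_2$, use $G(u)+G(s)$ for $G_0(u,s)$, and use $U^*$ and $U^*\times U^*$ for $U$ and $W$. The set $U_1$ plays no role in these cases. Step 1 now needs $2R$ inputs for each of $n$ coordinates. Steps 2--4 need $4R$ inputs for $y_1$ and $2R$ for each of the other $n-2$ coordinates of $y$. In both cases the total is $2nR\le m$. The arguments used only the peaks, the signs, the zero sets and the decomposition into terms, so they apply unchanged. They give
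\[
\cov(X_T)\ \ge\ |U^*|^{\,n+(n-1)(T-1)}\ \ge\ \Big(\frac m{4n}\Big)^{(n-1)T+1}\nu^{(1-\zeta)e}.\qedhere
\]
\end{proof}

\section{The Reachability Algorithm}\label{sec:alg}

The proof of Theorem~\ref{thm:upper} is constructive. To make it fast, we avoid solving a linear program or evaluating the whole network for each polytope.

\begin{theorem}\label{thm:alg}
Let $A$, $B$, $\mu$ and $T$ be as in Theorem~\ref{thm:upper}, and let $X_0$ be a polytope given by at most $N$ inequalities.\footnote{If there are more than $N$ inequalities, replace $N$ by their number in the running time. The bound on the number of polytopes does not change.} Let $\Delta=0$ if $T=1$ or $m<n$, and let $\Delta=2$ otherwise. Then a representation of $X_T$ as in Theorem~\ref{thm:upper}, with each polytope given as the convex hull of a list of points, can be computed in time
\[
O(mMN^{n+1})+C^T\cdot m^{(n-1)T+2}\cdot N^{e+\Delta}\log(mN).
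\]
\end{theorem}
\begin{proof}
\emph{Testing an output value.} For each $k$, build the arrangement of the graphs of $\ell^k_1,\dots,\ell^k_N$ in $\R^{n+1}$ and prepare it for point location. The set $\{i:\ell^k_i(x)>u\}$ is constant on each cell. Mark the cell if this set contains a selector set. To compute the marks, walk along a spanning tree of adjacent cells, keeping for each selector set the number of its missing indices. Crossing a facet changes one index, so each move costs $O(M)$. The total for all $k$ is $O(mMN^{n+1})$.

By the proof of Lemma~\ref{lem:sign}, $\mu_k(x)=u$ if and only if the cell immediately below $(x,u)$ is marked and the cell immediately above is not. So this \emph{test} takes two queries with $u$ perturbed symbolically, and costs $O(\log N)$.

\emph{Finding $\Psi$ on the cells of $\cW$.} This is needed only if $m\ge n$. Build $\cW$, prepare it for point location, and treat each $k$ separately. Pick a cell whose active index is unknown, and find that index with at most $N$ tests at a sample point. Spread the index across facets to every cell that can be reached while the test succeeds, using one test per facet. Repeat until all cells are done.

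Lemma~\ref{lem:itin}, for the single output $\mu_k$ and one step, provides $O(N^{n+1})$ open convex regions with a constant active index, and every cell of $\cW$ lies in one of them. Each round finishes at least one whole region. So the total cost is
\[
O\big(m\,((mN^2)^n+N^{n+2})\log N\big)=O(m^{n+1}N^{2n}\log N).
\]

\emph{Intersecting a polytope with all cells.} Let a polytope $P$ and an arrangement be given by $h$ hyperplanes in total. Build the arrangement of all $h$ hyperplanes. It has a vertex, so each maximal chain of incident faces runs from a vertex to a cell. Such a chain is determined by an ordered list of $n$ hyperplanes and $n$ signs. There are thus $O(h^n)$ chains, and we can visit all faces of every cell in total time $O(h^n)$.

Point location tells which refined faces lie in $P$, and which original cell contains each refined cell. In time $O(h^n\log h)$ we therefore obtain the cells contained in $P$, the exceptional cells of Lemma~\ref{lem:zone}, the facets of each cell $c$, and the vertices of each $P\cap\overline c$. An affine image of $P\cap\overline c$ is the convex hull of the images of these vertices.

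\emph{The three cases.} In Case 1 of Theorem~\ref{thm:upper}, apply this procedure to $X_0$ and each $\cG_\sigma$. Whether a cell lies in $V_\sigma$ is decided by $mT$ tests. The cost is at most $C^TN^{mT+n}\log N$.

In Cases 2 and 3, store each set as a pair $(P,\Phi)$ representing $\Phi(P)$, and apply Lemma~\ref{lem:prune} to that pair. A new polytope $P\cap\overline c$ is stored as a pointer to $P$ together with the facets of $c$, so every $P$ has $O(TmN^2)$ inequalities. Locating the image of a sample point of $c$ in $\cW$ gives a closed cell containing $\Phi(\overline c)$, and hence the next affine map. Cells of $\cW$ that arise from type (c) are flagged, so that each is listed once per step. One application of Lemma~\ref{lem:prune}, including the tests for $V_\sigma$ in Case 2, thus costs at most $C^T(mN^2)^n\log(mN)$.

If $T=1$, there is one application, and $e=2n$. If $T\ge2$, Case 2 makes $N^{m(T-1)}$ applications, which gives the exponent $e+1$. Case 3 makes at most $C^T(mN^2)^{(n-1)(T-1)+1}$ applications, which gives the exponent $e+2$ and the stated power of $m$.
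\end{proof}

For $T=1$ and fixed $m$, the running time is $O(N^{n+\min\{m,n\}}\log N+MN^{n+1})$. This improves \eqref{eq:old} even if the factor $(mN)^{2^{n+1}}$ there is ignored. Moreover, fix $m$ and $T$ with $\Delta=0$ and $e\ge n+3$, and consider networks with $M\le N^2$. By Theorem~\ref{thm:lower}, the worst-case running time is then within a factor $N^{o(1)}$ of the number of polytopes that any exact algorithm must list.

\section{Conclusions}

We have determined the worst-case exponents of $N$ and $m$ in the number of convex sets needed for the exact reachable set of an LTI system with a TLL NN controller, for all state dimensions $n\ge2$, all numbers of inputs and all horizons. In particular, the one-step exponent $2n$ of \cite{FS22} is optimal exactly when $m\ge n$, and its $T$-step iterate $2nT$ is never optimal for $T\ge2$. Three questions remain open. For fixed $n$ and $T$, the upper and lower bounds still differ by a factor $N^{o(1)}$. The lower bound uses $M=N^2$ selector sets, and the exponent may be smaller when $M$ is much less than this. Finally, when $m\ge n$ and $T\ge2$, the running time has an extra factor of up to $N^2$, which may be removable.

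\end{document}
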